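# A Sharp Threshold for In-Sample Arbitrage in Portfolio Averaging with Uniform Noise Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Li, Linton and Lu construct a dynamic portfolio by fitting a kernel portfolio to each of $J$ conditioning variables and combining the fits with weights that maximise sample utility. We ask how large $J$ can be before these weights cease to exist. We answer this when the conditioning variables are independent uniform noise, the number $d+1$ of assets is fixed, and the utility is smooth and satisfies the Inada conditions. Returns are bounded and mixing, with positive density at zero excess return. The bandwidth $h$ and the sample size $T$ satisfy $T^{-1/3+\delta}\le h\le T^{-\delta}$. There is a sharp threshold, given by a finite-dimensional convex programme. Below it the weights exist and are unique, and above it the fitted portfolios contain an in-sample arbitrage. For leave-one-out fits, and for the original procedure with supports of equal length, the threshold is a fraction of $T$ strictly below the classical one half. Adding the unconditional portfolio to the original candidates lowers it to an explicit multiple of $Th^{d/(d+2)}$. So does non-vanishing dispersion in the lengths of the supports. The proof couples the matrix of fitted returns, whose rows are dependent, with a Gaussian matrix.

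## 1 Introduction

Investors have many variables that might forecast returns, and little guidance on how a portfolio should depend on them. Brandt (1999) estimates this dependence by kernel smoothing, which is practical only for a few variables. Chen, Li, Linton and Lu (2016), henceforth CLLL, build on Li, Linton and Lu (2015) to remove that limitation. They fit one kernel portfolio for each variable, and choose an affine combination of the $J$ fits by maximising utility on the same sample. Their theory for given weights allows $J$ to exceed $T$, whereas their condition (4.6) for estimated weights forces $J=o(T^{1/5})$. This leaves a basic question: for which $J$ do the estimated weights exist at all? They fail to exist when some zero-cost combination of the fits gains on every date of the sample, and this can happen although no variable forecasts anything.

For raw data, such questions have well-known answers. For independent symmetric observations in general position, the transition is at $J=T/2$ (Wendel, 1962; Cover, 1965). Kondor, Pafka and Nagy (2007) and Kondor and Varga-Haszonits (2008) study this transition in static portfolio choice. Candès and Sur (2020) find the corresponding curve for logistic regression with Gaussian covariates, and Tang and Ye (2020) treat elliptical covariates. Universality results for related convex problems include Oymak and Tropp (2018), Han and Shen (2023) and Koehler and Sohn (2026). These works use independent observations or independent matrix entries. A fitted return, in contrast, is a nonlinear function of the whole sample. The danger of reusing a sample is familiar from stacking (Wolpert, 1992; Breiman, 1996) and from the bias of two-step estimators (Cattaneo, Jansson and Ma, 2019). We know of no sharp existence threshold for such nonparametrically generated regressors.

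We derive one under a null model in which the conditioning variables are independent uniform noise and the number $d+1$ of assets is fixed. The further conditions on returns, utility and bandwidth are listed in Appendix A. The threshold departs from $T/2$ in two ways. First, each observation helps to select its own portfolio. When the budget constraint does not cancel this effect, the threshold has order $Th^{d/(d+2)}$, so a vanishing number of variables per observation produces an arbitrage. Second, any two observations help to select each other's portfolios. This effect survives leave-one-out fitting and keeps the critical value of $J/T$ strictly below $1/2$.

Section 2 describes the estimators and Section 3 states the threshold. Section 4 gives the Gaussian approximation behind it, Section 5 evaluates examples, and Section 6 concludes. Assumptions and proofs are in Appendices A and B.

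## 2 The averaging procedure and in-sample arbitrage

There are $n=d+1\ge2$ assets with gross returns $R_{1t},\dots,R_{nt}$. Put $e_t=(R_{1t}-R_{nt},\dots,R_{dt}-R_{nt})^\top$. A portfolio with positions $\theta\in\mathbb R^d$ in the first $d$ assets returns $W_t(\theta)=R_{nt}+\theta^\top e_t$. Let $X_{jt}$ be the value of the $j$-th conditioning variable known before date $t$. Given a utility $u$, a kernel $K$ and a bandwidth $h$, the marginal portfolio $\widehat\theta_j(x)$ solves

$$\sum_{s=1}^T e_s\,\dot u\big(W_s(\theta)\big)K\Big(\frac{X_{js}-x}{h}\Big)=0. \tag{2.1}$$

The unconditional portfolio $\widehat\theta$ solves the same equation without kernel weights. The candidate returns are

$$Y_{jt}=W_t\big(\widehat\theta_j(X_{jt})\big)\quad(1\le j\le J),\qquad Y_{0t}=W_t(\widehat\theta).$$

The second step is to

$$\text{maximise }\ \sum_{t=1}^T u\Big(\sum_j a_jY_{jt}\Big)\quad\text{subject to }\sum_j a_j=1, \tag{2.2}$$

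over real weights that keep wealth in the domain of $u$. We consider three versions.

- The *original* procedure uses $j=1,\dots,J$. Its first-order conditions are equation (4.4) of CLLL.
- The *augmented* procedure uses $j=0,\dots,J$.
- The *leave-one-out* procedure is either of these, with the term $s=t$ omitted from (2.1) when $Y_{jt}$, $j\ge1$, is computed.

A *strict in-sample arbitrage* is a vector $a$ with $\sum_j a_j=0$ and $\sum_j a_jY_{jt}>0$ for every $t$. Adding it to any feasible weights raises the objective, so (2.2) then has no solution.

## 3 Large sample theory

Let $X_{jt}$ be uniform on an interval of length $L_j$. Write $L_{\rm a}$ and $L_{\rm h}$ for the arithmetic and harmonic means of $L_1,\dots,L_J$. With $\kappa=\int K^2$, define

$$\nu=\frac{K(0)^2\Delta}{\kappa h},\qquad 
\Delta=\begin{cases}L_{\rm a}-L_{\rm h}&\text{(original)},\\ L_{\rm a}&\text{(augmented)},\\ 0&\text{(leave-one-out)}.\end{cases} \tag{3.1}$$

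Let $\theta_0$ be the population optimal portfolio, and let $\dot u_t,\ddot u_t$ be the derivatives of $u$ at $W_t(\theta_0)$. Set $\Lambda=-\mathsf E[\ddot u_te_te_t^\top]$, $\Omega=\mathsf E[\dot u_t^2e_te_t^\top]$ and $\sigma_t=\|\Omega^{1/2}\Lambda^{-1}e_t\|$. Define

$$p_t=\frac{\Omega^{1/2}\Lambda^{-1}e_t}{\sigma_t},\qquad q_t=\dot u_t\Omega^{-1/2}e_t,\qquad \phi_t=\frac{\dot u_t}{\sigma_t}\Lambda^{-1/2}e_te_t^\top\Lambda^{-1/2},\qquad \mu_t=p_t^\top q_t. \tag{3.2}$$

Thus $\|p_t\|=1$ and $\mu_t=\operatorname{tr}\phi_t>0$. In the Frobenius inner product, $\langle\phi_t,\phi_s\rangle=(p_t^\top q_s)(p_s^\top q_t)$.

Let $\psi(x)=\mathsf E(Z-x)_+^2$, where $Z$ is standard normal, and put

$$\Theta(\nu)=\min_{v\in\mathbb R,\ \beta\in\mathbb R^d,\ B\in\mathbb R^{d\times d}}\Big\{\mathsf E\,\psi\big(\sqrt\nu\,v\mu_t+\beta^\top p_t+\langle B,\phi_t\rangle\big)+v^2+\|B\|_F^2\Big\}. \tag{3.3}$$

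**THEOREM 3.1.** *Suppose that Assumptions 1–5 in Appendix A hold, and consider any of the three procedures.*

*(i) If $\limsup J/\{T\Theta(\nu)\}<1$, then with probability tending to one (2.2) has a unique solution.*

*(ii) If $\liminf J/\{T\Theta(\nu)\}>1$, then with probability tending to one there is a strict in-sample arbitrage, and (2.2) has no solution.*

In case (ii), the augmented procedure contains a portfolio that beats the unconditional portfolio on every sample date, by any prescribed margin. Adding further candidates cannot restore existence, even if they are informative. The next theorem describes the function $\Theta$.

**THEOREM 3.2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The function $\Theta$ is continuous and non-increasing on $[0,\infty)$, and $0<\Theta(\nu)\le\Theta(0)<1/2$.*

*(ii) The limit $\varpi=\lim_{x\downarrow0}x^{-d}\mathsf P(\mu_t\le x)$ exists in $(0,\infty)$. As $\nu\to\infty$,*

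$$\Theta(\nu)\sim C_*\,\nu^{-d/(d+2)},\qquad C_*=\frac{d+2}{d}\left(\frac{d\,\varpi\,\mathsf E|Z|^d}{2(d+2)}\right)^{2/(d+2)}. \tag{3.4}$$

The two theorems give two regimes. For leave-one-out fits, and for the original procedure with equal $L_j$, the threshold is $\Theta(0)T$. It depends on neither the kernel nor the bandwidth. For the augmented procedure, and for the original procedure with $\liminf(L_{\rm a}-L_{\rm h})>0$, the threshold is asymptotic to

$$C_*\,T\left(\frac{\kappa h}{K(0)^2\Delta}\right)^{d/(d+2)}=o(T). \tag{3.5}$$

In particular, one additional candidate that uses no conditioning information can change the order of the threshold.

The exponent has a simple heuristic explanation. Observation $t$ adds to its own fitted return a sure gain proportional to $\|e_t\|^2$, while the other observations add noise proportional to $\|e_t\|$. After averaging $J$ fits, the ratio of gain to noise has order $\|e_t\|\sqrt{J/(Th)}$. Losses therefore remain on about $T(Th/J)^{d/2}$ dates. The $J$ free weights can repair a number of dates of order $J$, and equating the two counts gives the rate in (3.5).

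## 4 Gaussian approximation of the fitted returns

Let hats denote the sample versions of (3.2), with $\widehat\theta$ in place of $\theta_0$ and sample means in place of expectations. Define the $T\times J$ matrix $V$ by

$$V_{tj}=\sqrt{\frac{Th}{\kappa L_j}}\ \frac{Y_{jt}-Y_{0t}}{\widehat\sigma_t}.$$

If candidate $0$ is included, let $Q=I_J$. Otherwise let the rows of $Q$ be an orthonormal basis of the orthogonal complement of $(L_j^{-1/2})_{j\le J}$. Then $Q$ has $J'\in\{J-1,J\}$ rows. Up to a positive factor for each date, the returns on zero-sum combinations are exactly the vectors $VQ^\top b$ with $b\in\mathbb R^{J'}$.

The boundary behaviour of the smoother enters through

$$\chi_0(z)=\int_0^\infty\frac{K(z-x)}{\int_{-\infty}^xK}\,dx-1\quad(z\ge0),\qquad \tau^2=\frac{2h^2}{\kappa J}\sum_{j=1}^JL_j^{-2}\int_0^\infty\chi_0^2 .$$

The function $\chi_0$ is continuous, vanishes on $[2,\infty)$, and equals $\log2-1\neq0$ at zero. Hence $\tau\asymp h$.

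Let $\boldsymbol\mu$, $P$ and $\Phi$ have rows $\widehat\mu_t$, $\widehat p_t^{\,\top}$ and $\operatorname{vec}(\widehat\phi_t)^\top$. For $y\in\mathbb R^T$, set

$$F=\big[\sqrt{\nu/T}\,\boldsymbol\mu,\ \ \tau P,\ \ \Phi/\sqrt T\big],\qquad \bar y=\binom{y}{F^\top y},\qquad N=\max\{J,T\Theta(\nu)\}.$$

**THEOREM 4.1.** *Suppose that Assumptions 1–5 hold. The data can be realised on a probability space carrying a random $J'\times J'$ orthogonal matrix $\mathcal R$ and a matrix $\Gamma$, whose entries are independent standard normal given the returns, such that*

$$\sup_{y\ge0,\ y\ne0}\frac{\|\mathcal RQV^\top y-\Gamma\bar y\|}{\|\bar y\|}=o_P(\sqrt N). \tag{4.1}$$

The three blocks of $F$ correspond to the three variables in (3.3). The first is the effect of an observation on its own fit. The second is the fluctuation of each fit's average position, which lets the weights reproduce a constant position almost freely. The third is the mutual influence of two observations.

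Once (4.1) is available, we follow the conic approach of Gordon (1988), Amelunxen et al. (2014) and Candès and Sur (2020). Indeed, (3.3) is a penalised relative of the Candès–Sur formula. The main work is the coupling. It rests on the fact that exchanging the values of $X_{jt}$ between dates with similar scores $q_t$ leaves the fitted function almost unchanged.

## 5 Examples

**EXAMPLE 5.1.** Under Assumptions 1 and 2, let asset $n$ be riskless and let $e_t$ be elliptically distributed about zero. Then $\theta_0=0$, and $q_t$ is the standardised excess return. Moreover $\mu_t=\|q_t\|$ and $\phi_t=q_tq_t^\top/\|q_t\|$. Convexity and rotational invariance allow us to take $\beta=0$ and $B$ proportional to $I_d$. Hence, for every admissible utility,

$$\Theta(\nu)=\min_{x\ge0}\Big\{\mathsf E\,\psi\big(x\|q_t\|/\sqrt d\big)+\frac{x^2}{1+d\nu}\Big\}.$$

By Jensen's inequality, $\Theta(\nu)\ge\mathsf P(Z>x_*)$, where $x_*=(1+d\nu)\mathsf E(Z-x_*)_+$. For $\nu=0$ this gives $0.391<\Theta(0)<0.5$. If $q_t$ is uniform on a ball, then $\Theta(0)\to0.391\ldots$ as $d\to\infty$. If $d=1$ and $q_t$ is uniform, then $\varpi=1/\sqrt3$ and $\Theta(\nu)\sim C_*\nu^{-1/3}$ with $C_*\approx0.54$.

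**EXAMPLE 5.2.** Apply the original procedure to variables that are uniform on $[0,1]$. The threshold is $\Theta(0)T$. Now multiply half of the variables by two and keep the common bandwidth. Then $\Delta=3/2-4/3=1/6$, and the threshold falls to (3.5). A change of units is thus enough to change its order.

## 6 Conclusions and extensions

Under the uniform noise model, we have located the point at which the averaging weights of CLLL cease to exist. Leave-one-out fitting restores a threshold proportional to $T$, but does not restore the classical constant.

The results concern existence, and do not say that the weights perform well below the threshold. They do not cover dependent or non-uniform conditioning variables, a growing number of assets, or bandwidths of order $T^{-1/3}$ and smaller. Uniformity is used to make the empirical distribution of the fitted noise approximately Gaussian, so other densities would need a further argument.

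## A Assumptions

The dimension $d$, the utility, the kernel and the law of the returns are fixed. The quantities $J$, $h$ and $L_j$ may depend on $T$.

**ASSUMPTION 1.** The utility is three times continuously differentiable on $(\underline w,\infty)$, where $-\infty\le\underline w<\infty$. It satisfies $\dot u>0$, $\ddot u<0$, $\dot u(\underline w+)=\infty$ and $\dot u(\infty)=0$.

**ASSUMPTION 2.** (i) The returns are bounded, strictly stationary and $\alpha$-mixing at a geometric rate.

(ii) There is a $\theta_0$ such that $W_t(\theta_0)$ lies almost surely in a compact subset of $(\underline w,\infty)$ and $\mathsf E[e_t\dot u(W_t(\theta_0))]=0$.

(iii) Given $R_{nt}=r$, the vector $e_t$ has a density $f(e\mid r)$. This density is uniformly bounded and continuous at $e=0$, and $\mathsf Ef(0\mid R_{nt})>0$.

**ASSUMPTION 3.** The $X_{jt}$ are mutually independent and independent of the returns. For each $j$ they are uniform on a common interval of length $L_j$. The $L_j$ are bounded away from zero and infinity, and $2\le J\le T^{C_0}$ for a constant $C_0$.

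**ASSUMPTION 4.** The kernel is a symmetric Lipschitz probability density supported in $[-1,1]$, with $K(0)>0$.

**ASSUMPTION 5.** For some $\delta>0$, $T^{-1/3+\delta}\le h\le T^{-\delta}$.

Assumption 1 covers the CRRA and CARA families, and Assumption 2 allows asset $n$ to be risky or riskless. Assumption 5 covers both $h\asymp T^{-1/5}$ and some bandwidths with $Th^4\to0$, the undersmoothing condition of CLLL.

## B Proofs of the theoretical results

Write $\ell=\log T$. The positive constants $c$ and $C$ may vary between occurrences, and matrix norms are operator norms unless marked otherwise. We prove Theorem 3.2 first, then deduce Theorem 3.1 from Theorem 4.1. The proof of Theorem 4.1 comes last and does not use Theorem 3.1.

We use the following consequence of the convexity lemma (Pollard, 1991).

**(C)** Suppose that convex functions on a Euclidean space converge pointwise in probability on an open convex set. Suppose also that the limit is deterministic and has a non-empty compact set of minimisers there. Then their global infima converge in probability to its minimum.

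Indeed, the convergence is uniform on a compact neighbourhood of the minimisers, and convexity controls the functions outside it.

**PROOF OF THEOREM 3.2.** (i) Let $\Psi_\nu(v,\beta,B)$ be the objective in (3.3). By Assumption 2(iii), $p_t$ falls in every open hemisphere with positive probability. Hence $\mathsf E(\beta^\top p_t)_-^2\ge c\|\beta\|^2$. Since $\psi(x)\ge x_-^2$, the function $\Psi_\nu$ is coercive, locally uniformly in $\nu$. Its minimum is therefore attained, positive and continuous in $\nu$. Monotonicity follows by rescaling $v$. Finally, $\Psi_0(0,0,0)=1/2$, and the derivative there in the direction $B=I_d$ is $\psi'(0)\mathsf E\mu_t<0$.

(ii) Put $\rho=\nu^{-d/(d+2)}$, so that $\sqrt{\nu\rho}=\rho^{-1/d}$. Write $p_t=p(e_t)$ and $\mu_t=\dot u_t\mu_0(e_t)$. The function $p$ is odd and homogeneous of degree zero. The function $\mu_0$ is even and homogeneous of degree one, with $\mu_0(z)\asymp\|z\|$.

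For fixed $v>0$, the substitution $e=\rho^{1/d}z$ gives

$$\rho^{-1}\Psi_\nu(\sqrt\rho\,v,\beta,\sqrt\rho\,B)\to\mathsf E\Big[f(0\mid R_{nt})\!\int\!\psi\big(v\dot u(R_{nt})\mu_0(z)+\beta^\top p(z)\big)dz\Big]+v^2+\|B\|_F^2. \tag{B.1}$$

Here $C\psi(cv\|z\|-C)$ is an integrable dominating function. The expectation is restricted to $f(0\mid R_{nt})>0$, and on that event $R_{nt}$ lies in the compact set of Assumption 2(ii). The same substitution gives

$$\varpi=\operatorname{vol}\{\mu_0\le1\}\ \mathsf E\big[f(0\mid R_{nt})\,\dot u(R_{nt})^{-d}\big]\in(0,\infty).$$

The limit in (B.1) is strictly convex and is even in $\beta$. It is therefore minimised at $\beta=0$ and $B=0$. Since

$$\int_0^\infty\psi(x)\,d\,x^{d-1}\,dx=\frac{2\,\mathsf EZ_+^{d+2}}{(d+1)(d+2)}=\frac{\mathsf E|Z|^d}{d+2},$$

its value there is $\varpi\,\mathsf E|Z|^dv^{-d}/(d+2)+v^2$. The minimum over $v>0$ is $C_*$, and (C) proves (3.4). ∎

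**PROOF OF THEOREM 3.1.** *Step 1: a Gaussian width.* For a compact subset $\mathcal A$ of a unit sphere, let $\omega(\mathcal A)$ be the expected maximum over $\mathcal A$ of the inner product with a standard normal vector. Put $\mathcal C=\{\bar y:y\ge0,\ \|\bar y\|=1\}$. We show that

$$\omega(\mathcal C)^2/\{T\Theta(\nu)\}\to1\quad\text{in probability}. \tag{B.2}$$

Let $\mathbf Z=(Z_1,\dots,Z_T)^\top$ be standard normal and independent of the returns. Then

$$\widehat J:=\Big(\max_{\bar y\in\mathcal C}\mathbf Z^\top y\Big)_+^2=\max_{y\ge0}\big\{2\mathbf Z^\top y-\|\bar y\|^2\big\}=\min_x\big\{\|(\mathbf Z-Fx)_+\|^2+\|x\|^2\big\}.$$

For the last equality, the bound $-\|F^\top y\|^2\le\|x\|^2-2x^\top F^\top y$ gives one inequality. Equality holds at the minimising $x$ with $y=(\mathbf Z-Fx)_+$, because then $F^\top y=x$.

Since $F$ has a fixed number of columns, Gaussian concentration gives $\omega(\mathcal C)=\widehat J^{1/2}+O_P(1)$. After rescaling $x$,

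$$\frac{\widehat J}T=\min_{v,\beta,B}\Big\{\frac1T\sum_t\big(Z_t-\sqrt\nu\,v\widehat\mu_t-\beta^\top\widehat p_t-\langle B,\widehat\phi_t\rangle\big)_+^2+v^2+\|B\|_F^2+\frac{\|\beta\|^2}{T\tau^2}\Big\}. \tag{B.3}$$

Ergodicity and concavity show that $\widehat\theta$, $\widehat\Lambda$ and $\widehat\Omega$ are consistent. Hence $\widehat\mu_t/\mu_t\to1$, $\widehat p_t-p_t\to0$ and $\widehat\phi_t-\phi_t\to0$ in probability, uniformly in $t$.

By passing to subsequences, we may assume that $\nu$ has a limit in $[0,\infty]$. If the limit $\nu_0$ is finite, the objective in (B.3) converges pointwise to $\Psi_{\nu_0}$ by the ergodic theorem. Then (C) and the continuity of $\Theta$ give (B.2).

If $\nu\to\infty$, rescale the objective as in (B.1) and fix $(v,\beta,B)$ with $v>0$. The last penalty vanishes, because $T\tau^2\rho\ge cTh^3\to\infty$. Without hats, the sum has the form $\sum_t(Z_t-x_t)_+^2$, where $x_t\ge cv\rho^{-1/d}\|e_t\|-C$. Its conditional variance given the returns has expectation $O(T\rho)$. The conditional means $\psi(x_t)$ are bounded, and their covariance at lag $i$ is $O(\min\{\rho,e^{-ci}\})$. The total variance is therefore $O(T\rho\ell)=o(T^2\rho^2)$.

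To restore the hats, bound the shifts above and below by replacing $v$ with $(1\pm\epsilon)v$ and adding $\pm\epsilon$. The preceding calculation applies to both bounds, and we let $\epsilon\downarrow0$. The rescaled objective thus converges in probability to the limit in (B.1). Again (C) gives (B.2).

*Step 2: the two sides of the threshold.* Gordon's (1985) comparison theorem and Gaussian concentration give the following. For a standard Gaussian matrix $G$ and compact subsets $\mathcal A,\mathcal B$ of the unit spheres,

$$\mathsf P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}a^\top Gb<\omega(\mathcal B)-\omega(\mathcal A)-x\Big)\le e^{-x^2/2}.$$

Applied to $\Gamma^\top$ and to $\Gamma$, this yields

$$\min_{\bar y\in\mathcal C}\|\Gamma\bar y\|\ge\sqrt J-\omega(\mathcal C)-O_P(1),\qquad \min_{\|b\|=1}\max_{\bar y\in\mathcal C}b^\top\Gamma\bar y\ge\omega(\mathcal C)-\sqrt J-O_P(1).$$

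In case (ii), the first quantity exceeds $c\sqrt N$ with probability tending to one. By (4.1), no non-zero $y\ge0$ then satisfies $QV^\top y=0$. Gordan's theorem of the alternative gives $b$ with $VQ^\top b>0$ in every coordinate. This is a strict in-sample arbitrage.

In case (i), the second quantity exceeds $c\sqrt N$ with probability tending to one. By (4.1), $VQ^\top b$ then has both a positive and a negative coordinate for every $b\ne0$.

*Step 3: existence in case (i).* Let $\mathcal L$ be the space of return vectors of zero-sum combinations. By Step 2, the map from zero-sum weights to $\mathcal L$ is injective. By compactness, there is a sample-dependent $c_1>0$ with $\|x_-\|_1\ge c_1\|x\|_1$ on $\mathcal L$.

The problem is to maximise $\sum_tu(Y_{1t}+x_t)$ over $x\in\mathcal L$. The point $x=0$ is feasible with probability tending to one, by Step 1 of the next proof. If $\underline w>-\infty$, the feasible set is bounded. If $\underline w=-\infty$, tangent lines give $u(Y_{1t}+x)\le C_A+x_+/A-Ax_-$ for every $A>1$, so the upper level sets are bounded.

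In either case the upper semicontinuous extension of the objective attains its maximum. No maximiser has wealth $\underline w$ on any date: either its value would be $-\infty$, or its derivative towards $x=0$ would be $+\infty$. Strict concavity and injectivity give uniqueness. ∎

**PROOF OF THEOREM 4.1.** Theorem 3.2 gives $\Theta(\nu)\asymp(1+\nu)^{-d/(d+2)}$, so $N\ge cTh$. Define

$$S=\{t:\widehat\mu_t\sqrt{\nu N/T}\le\ell^4\}.$$

With probability tending to one, $\widehat\mu_t\ge c\|e_t\|$ for all $t$. Since $\mathsf P(\|e_t\|\le x)\le Cx^d$, Markov's inequality gives

$$|S|\le N\ell^{4d+1} \tag{B.4}$$

with probability tending to one.

We condition on returns for which (B.4) holds and $(\widehat\theta,\widehat\Lambda,\widehat\Omega)$ lies in a small fixed neighbourhood of its limit. All bounds below are uniform over such returns and over $j$. We drop the hats on $\Lambda,\Omega,p_t,q_t,\phi_t,\mu_t$. These quantities are bounded, and

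$$\sum_tq_t=0,\qquad T^{-1}\sum_tq_tq_t^\top=I_d.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every negative power of $T$, for large $T$. A $T\times J$ matrix $D$ is *negligible* if

$$\sup_{y\ge0,\ y\ne0}\|D^\top y\|/\|\bar y\|=o_P(\sqrt N).$$

**LEMMA B.1.** *Let $D$ have independent columns $D_j$ with $\|\mathsf ED_jD_j^\top\|\le T^{-c}$. Suppose that w.o.p. $\|D_j\|_\infty\le C\ell$ and $\sum_{t\in S}D_{tj}^2\le NT^{-c}$. Then $D$ is negligible.*

*Proof.* Replace by zero any column that violates the last two bounds. This leaves $D$ unchanged w.o.p. and does not increase the second-moment matrices. Write $D_A$ for the submatrix with rows in $A$.

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) applies to independent positive semidefinite matrices of order at most $T$ and norm at most $R$. It bounds the expected norm of their sum by twice the norm of the expected sum plus $R\log T$. Hence

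$$\mathsf E\|D_S\|^2\le2JT^{-c}+NT^{-c}\ell=o(N).$$

For the other rows we use Rudelson and Vershynin (2006, Lemma 3.5). Let $x_1,\dots,x_J\in[-1,1]^{T'}$, with $J\le T'$ and $2\le m\le T'$, and let $\epsilon_j$ be independent random signs. Then

$$\mathsf E\max_{|A|\le m}\Big\|\sum_j\epsilon_jx_{jA}x_{jA}^\top\Big\|\le C\sqrt m\,\log^2T'\ \max_{|A|\le m}\Big\|\sum_jx_{jA}x_{jA}^\top\Big\|^{1/2}.$$

Take $T'=\max(T,J)$, padding with zeros, and $m=\lceil N\ell^{-8}\rceil$. Put $D_*=\max_{|A|\le m}\|D_A\|$. Symmetrisation gives

$$\mathsf ED_*^2\le JT^{-c}+C\ell^3\sqrt m\,(\mathsf ED_*^2)^{1/2},$$

so $\mathsf ED_*^2=o(N)$.

For $y\ge0$, the definition of $S$ gives

$$\|y_{S^c}\|_1\le\ell^{-4}\sqrt{\nu N/T}\,\boldsymbol\mu^\top y\le\sqrt m\,\|\bar y\|.$$

Sort the coordinates of $y_{S^c}$ by size and split them into blocks of length $m$. This yields

$$\|D_{S^c}^\top y_{S^c}\|\le D_*\big(\|y\|+\|y_{S^c}\|_1/\sqrt m\big)\le2D_*\|\bar y\|,$$

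which proves the lemma. □

*Step 1: expansion of the marginal portfolios.* Fix $j$ and suppress it where possible. Rescale so that $X_t$ is uniform on $[0,1]$ and the bandwidth is $h_j=h/L_j$. Put

$$k(x)=\frac{K(x/h_j)}{\sqrt{\kappa h_j}},\qquad \bar k=\int k=\sqrt{h_j/\kappa},\qquad k^\circ(x)=\sum_{i\in\mathbb Z}k(x+i)-\bar k.$$

Let $\pi(x)=\bar k^{-1}\int_0^1k(z-x)\,dz$. Then $1/2\le\pi\le1$ on $[0,1]$, and $\pi=1$ outside the boundary region $\partial=[0,h_j]\cup[1-h_j,1]$.

For a set $A$ of at most two dates, let $\widehat\theta_j^A(x)$ solve (2.1) with those dates omitted. Define

$$g^A(x)=\sqrt{Th_j/\kappa}\ \Omega^{-1/2}\Lambda\{\widehat\theta_j^A(x)-\widehat\theta\},\qquad \gamma^A(x)=T^{-1/2}\sum_{s\notin A}q_sk^\circ(X_s-x).$$

Set $g^A(x)=0$ unless the solution exists, is unique, and lies within distance one of $\widehat\theta$. Both functions are then polynomially bounded. The complements of w.o.p. events therefore do not affect the moment bounds below.

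Apply Bernstein's inequality on a polynomially fine grid and use the Lipschitz property of $K$. Since $\sum_sq_s=0$, both $\gamma^A(x)$ and $T^{-1/2}\sum_{s\notin A}q_sk(X_s-x)$ are $O(\ell)$ w.o.p., uniformly in $x$ and $A$.

Put $\varepsilon=\ell/\sqrt{Th}$. After division by $Th_j$, the left side of (2.1) is thus $O(\varepsilon)$ at $\widehat\theta$. By the same inequality and Assumption 1, its Jacobian near $\widehat\theta$ is $-\pi(x)\Lambda+O(\varepsilon+\|\theta-\widehat\theta\|)$. It is the gradient of a concave function, so it has a unique zero, at distance $O(\varepsilon)$ from $\widehat\theta$. In particular, all candidate returns exist and lie in the domain of $u$ w.o.p.

Assumption 5 gives $\ell\varepsilon\le hT^{-c}$. Linearising, we obtain w.o.p., uniformly in $x$ and $A$,

$$g^A(x)=\frac{1}{\sqrt T\,\pi(x)}\sum_{s\notin A}q_sk(X_s-x)+O(hT^{-c}). \tag{B.5}$$

For $|A|\le1$ and $s\notin A$, subtracting the equations with and without date $s$ gives

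$$g^A(x)-g^{A\cup\{s\}}(x)=T^{-1/2}k(X_s-x)\{q_s/\pi(x)+O(h)\}. \tag{B.6}$$

Let $r^A=g^A-\gamma^A-\int_0^1g^A$, which integrates to zero. Outside $\partial$ we have $k^\circ(X_s-x)=k(X_s-x)-\bar k$. Hence (B.5) and (B.6) imply

$$\|r^A(x)\|\le C\ell\{1_\partial(x)+h\},\qquad \|r^{\{t\}}(x)-r^{\{t,s\}}(x)\|\le CT^{-1/2}\{1_\partial(x)|k^\circ(X_s-x)|+\sqrt h\}. \tag{B.7}$$

For in-sample fits, $V_{tj}=p_t^\top g^\emptyset(X_t)$, and we put $\lambda_j=k(0)$. For leave-one-out fits, $V_{tj}=p_t^\top g^{\{t\}}(X_t)$, and we put $\lambda_j=0$. Using (B.6), its integral over $x$, and $\int_0^1\pi^{-1}=1+O(h)$, we obtain

$$V_{tj}=T^{-1/2}\lambda_j\mu_t+\xi_{tj}+p_t^\top\!\int_0^1g^\emptyset+D_{tj}+O(\sqrt{h/T}), \tag{B.8}$$

where

$$\xi_{tj}=T^{-1/2}\sum_{s\ne t}p_t^\top q_s\,k^\circ(X_s-X_t),\qquad D_{tj}=p_t^\top r^{\{t\}}(X_t)+\frac{\lambda_j\mu_t}{\sqrt T}\Big\{\frac1{\pi(X_t)}-\int_0^1\frac1\pi\Big\}.$$

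The last term of (B.8) forms a matrix with Frobenius norm $O(\sqrt{Jh})$, which is negligible.

To treat $D$, note that $D_t$ has mean zero given all variables other than $X_t$. Let $D_t^s$ be defined with $r^{\{t,s\}}$ in place of $r^{\{t\}}$. It has the same property and does not involve $X_s$. For $s\ne t$, (B.7) therefore gives

$$|\mathsf ED_tD_s|=|\mathsf E(D_t-D_t^s)(D_s-D_s^t)|\le Ch/T.$$

Also $\mathsf ED_t^2\le C\ell^2h$, so the second-moment matrix of the column has norm $O(\ell^2h)$. At most $C(h|S|+\ell^2)$ dates in $S$ have $X_t\in\partial$, w.o.p. By (B.4), (B.7) and Lemma B.1, $D$ is negligible.

Finally, integrating (B.5) gives

$$\int_0^1g^\emptyset=\tau\{\zeta_j+O(T^{-c})\},\qquad \zeta_j=\frac1{\tau\sqrt T}\sum_sq_s\chi(X_s),$$

where

$$\chi(z)=\int_0^1\frac{k(z-x)}{\pi(x)}\,dx-\bar k=\bar k\{\chi_0(z/h_j)+\chi_0((1-z)/h_j)\}.$$

Fubini's theorem gives $\mathsf E\chi(X_s)=0$. The definition of $\tau$ gives $J^{-1}\sum_j\mathsf E\zeta_j\zeta_j^\top=I_d$. The error $O(T^{-c})$ does not depend on $t$. Its contribution to $V^\top y$ is at most $C\sqrt JT^{-c}\|\tau P^\top y\|$ in norm, so it too is negligible.

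*Step 2: grouping the dates.* Put $\eta=T^{-1/\{20(d^2+2d)\}}$. Classify dates by membership of $S$ and by the cell of an $\eta$-grid that contains $(p_t,q_t,\phi_t)$. There are $O(T^{1/20})$ classes. Split each class with fewer than $T^{1/20}$ dates into singletons. Split each remaining class into as few groups as possible with sizes between $T^{1/20}$ and $T^{19/20}$. The total number of groups is $M=O(T^{1/10})$.

Let $U$ be the $T\times M$ matrix of normalised group indicators, and put $\Pi=UU^\top$. Then

$$\|(I-\Pi)\Phi\|\le C\eta\sqrt T. \tag{B.9}$$

Replace $(p_t,q_t)$ in $\xi$ and $\zeta$ by its value $(\tilde p_t,\tilde q_t)$ at a representative of the group. Call the results $\tilde\xi$ and $\tilde\zeta$. We regard $\tilde\xi$ as a $T\times J$ matrix and $\tilde\zeta$ as a $J\times d$ matrix.

The variables $k^\circ(X_s-X_t)$, indexed by unordered pairs, are centred and uncorrelated, with variance $1-\bar k^2$. The covariance matrix of a column of $\xi-\tilde\xi$ therefore has diagonal entries $O(\eta^2)$ and other entries $O(\eta^2/T)$. Bernstein's inequality, conditional on $X_t$, bounds the entries of $\xi-\tilde\xi$ by $C\eta\ell$ and those of $\tilde\xi$ by $C\ell$, w.o.p. Lemma B.1 shows that $\xi-\tilde\xi$ is negligible.

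Since $\mathsf E\|\zeta-\tilde\zeta\|_F^2=O(J\eta^2)$, the matrix $\tau P(\zeta-\tilde\zeta)^\top$ is also negligible.

*Step 3: coupling within groups.* Let $\mathcal G$ be a group that is not a singleton, and let $\tilde p$ be its common value of $\tilde p_t$. We first show that w.o.p. the empirical distribution of $(\tilde\xi_{tj})_{t\in\mathcal G}$ is within $T^{-c}$ of the standard normal in Kolmogorov distance. Put

$$\gamma_{\mathcal G}(x)=T^{-1/2}\sum_{s\notin\mathcal G}\tilde p^\top\tilde q_s\,k^\circ(X_s-x).$$

Fix a monotone function $\varphi:\mathbb R\to[0,1]$ with Lipschitz constant at most $L$, where $L\ge1$. We use four estimates, the first three of which hold w.o.p.

1. Since $|\mathcal G|/T\le T^{-1/20}$, Bernstein's inequality gives $\tilde\xi_{tj}-\gamma_{\mathcal G}(X_t)=O(T^{-c})$ for $t\in\mathcal G$.
2. Given the variables outside $\mathcal G$, Hoeffding's inequality shows that the average of $\varphi(\gamma_{\mathcal G}(X_t))$ over $\mathcal G$ is within $\ell|\mathcal G|^{-1/2}$ of $\int_0^1\varphi(\gamma_{\mathcal G})$.
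3. Changing one $X_s$ changes this integral by at most $CL\sqrt{h/T}$. By McDiarmid's inequality, the integral is within $L\ell\sqrt h$ of its mean.
4. For each $x$, $\gamma_{\mathcal G}(x)$ is a sum of independent centred variables. Its variance is $1+O(T^{-c})$, and the third absolute moments sum to $O((Th)^{-1/2})$. By the Berry–Esseen theorem, the mean of the integral is $\mathsf E\varphi(Z)+O(T^{-c})$.

Thus the group average of $\varphi(\tilde\xi_{tj})$ is $\mathsf E\varphi(Z)+O(LT^{-c_2})$ for some $c_2>0$. Apply this to ramps of width $T^{-c_2/2}$, placed on a grid of that mesh in $[-C\ell,C\ell]$. The claim follows.

We now construct the data. Draw an array $X'$ with the law of $X$, and an independent standard Gaussian $T\times J$ matrix $G$. For each $j$ and each group, order the values $X'_{jt}$ by $\tilde\xi_{tj}(X')$, breaking ties by index. Assign the $i$-th value to the date at which $G_{tj}$ takes its $i$-th smallest value in that group. This defines $X$.

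Given $X'$, these permutations are independent and uniform, so $X$ has the required law. Permuting the $X_{jt}$ within groups permutes the $\tilde\xi_{tj}$ in the same way and leaves $\tilde\zeta_j$ unchanged. Consequently $\tilde\xi_{\cdot j}$ and $G_{\cdot j}$ are ordered alike within every group, and

$$(U^\top\tilde\xi,\ \tilde\zeta)\ \text{ is a function of }X'\text{ and is independent of }G. \tag{B.10}$$

Consider a non-singleton group. By the claim and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of $\tilde\xi_{tj}$ and $G_{tj}$ differ by at most $T^{-c}$ w.o.p. Both samples lie in $[-C\ell,C\ell]$ w.o.p. The mean absolute difference of matched order statistics equals the $L^1$ distance between the distribution functions. Therefore

$$|\mathcal G|^{-1}\sum_{t\in\mathcal G}(\tilde\xi_{tj}-G_{tj})^2\le C\ell^2T^{-c}\quad\text{w.o.p.} \tag{B.11}$$

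Put $D'=(I-\Pi)(\tilde\xi-G)$. It has independent columns, vanishes on singletons, and has entries $O(\ell)$ w.o.p. Condition on $X'$ and on the order statistics of $G$ within groups. The blocks of a column of $D'$ are then independent uniform permutations of vectors with zero sum. The conditional second-moment matrix of the column is therefore block diagonal, with norm

$$\max_{|\mathcal G|>1}\ \frac1{|\mathcal G|-1}\sum_{t\in\mathcal G}(D'_{tj})^2.$$

Since $S$ is a union of groups, (B.4), (B.11) and Lemma B.1 show that $D'$ is negligible.

*Step 4: rotation of the remaining coordinates.* In all three procedures, $\|Q\lambda\|^2=J\nu$. For the original procedure this is the identity

$$\|Q\lambda\|^2=\frac{K(0)^2}{\kappa h}\Big\{\sum_jL_j-\frac{J^2}{\sum_jL_j^{-1}}\Big\}.$$

Write $Q\lambda=\sqrt{J\nu}\,w$, where $w$ is a deterministic unit vector. Steps 1–3 show that, uniformly in $y\ge0$,

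$$QV^\top y=QG^\top(I-\Pi)y+Hz+o_P(\sqrt N)\|\bar y\|, \tag{B.12}$$

where

$$H=\big[Q\tilde\xi^\top U,\ \ Q\tilde\zeta,\ \ \sqrt J\,w\big],\qquad z=\big(U^\top y,\ \tau P^\top y,\ \sqrt{\nu/T}\,\boldsymbol\mu^\top y\big),\qquad \|z\|\le\|\bar y\|.$$

Let $\Sigma=\operatorname{diag}(I_M+U^\top\Phi\Phi^\top U/T,\ I_d,\ 1)$, which has bounded norm. We claim that

$$\|H^\top H-J\Sigma\|=o_P(N). \tag{B.13}$$

Direct calculation gives

$$\mathsf E\xi_{tj}^2=(1-\bar k^2)(1-\mu_t^2/T),\qquad \mathsf E\xi_{tj}\xi_{sj}=(1-\bar k^2)\langle\phi_t,\phi_s\rangle/T\quad(s\ne t).$$

Also, $\tilde\xi_{\cdot j}$ is uncorrelated with $\tilde\zeta_j$, because $k^\circ$ integrates to zero. The vectors $(U^\top\tilde\xi_{\cdot j},\tilde\zeta_j)$ are thus independent and centred. By Step 2, their average covariance is within $O(T^{-c})$ of the corresponding block of $\Sigma$.

Each coordinate of these vectors has fourth moment $O(h^{-1})$. To see this, use Burkholder's inequality in the form $\|\sum_i x_i\|_{L^4}^2\le C\sum_i\|x_i\|_{L^4}^2$ for martingale differences. Apply it once to $\tilde\zeta_j$. Apply it twice to a coordinate of $U^\top\tilde\xi_{\cdot j}$, which has the form $\sum_{s<t}a_{st}k^\circ(X_s-X_t)$ with $\sum a_{st}^2\le C$. Both $k^\circ(X_s-X_t)$ and $\chi(X_s)/\tau$ have fourth moment $O(h^{-1})$.

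The sum of the outer products of these vectors therefore differs from its mean by $O_P(M\sqrt{J/h})$ in Frobenius norm. This is $o_P(N)$, since

$$M/\sqrt{Nh}\le CT^{1/10}/\sqrt{Th^2}\to0.$$

Any deterministic linear combination of the vectors, with coefficient vector of unit length, has norm $O_P(\sqrt M)$. This controls both the direction removed by $Q$ and the cross terms with $w$, and proves (B.13).

Take standard Gaussian matrices $\Gamma_U,\Gamma_\mu,\Gamma_P,\Gamma_\Phi$, independent of each other and of $(X',G)$. They have $J'$ rows and $M,1,d,d^2$ columns respectively. The matrix

$$H'=\big[\Gamma_U+\Gamma_\Phi\Phi^\top U/\sqrt T,\ \ \Gamma_P,\ \ \Gamma_\mu\big]$$

has independent $\mathsf N(0,\Sigma)$ rows, so it also satisfies (B.13).

If $J'\ge M+d+1$, choose an orthogonal $\mathcal R$ that maps the isometric polar factor of $H$ to that of $H'$. Then

$$\|\mathcal RH-H'\|=\|(H^\top H)^{1/2}-(H'^\top H')^{1/2}\|\le\|H^\top H-H'^\top H'\|^{1/2}=o_P(\sqrt N).$$

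If $J'<M+d+1$, (B.13) shows that $H$ and $H'$ both have norm $o_P(\sqrt N)$, and we take $\mathcal R=I$.

By (B.10), $G$ is independent of $(\mathcal R,\Gamma_U,\Gamma_\mu,\Gamma_P,\Gamma_\Phi)$. Hence

$$\Gamma=\big[\mathcal RQG^\top(I-\Pi)+\Gamma_UU^\top,\ \ \Gamma_\mu,\ \ \Gamma_P,\ \ \Gamma_\Phi\big]$$

is a standard Gaussian matrix. It satisfies

$$\Gamma\bar y=\mathcal RQG^\top(I-\Pi)y+H'z+\Gamma_\Phi\Phi^\top(I-\Pi)y/\sqrt T.$$

By (B.9), the last term has norm $O_P(\eta\sqrt J)\|y\|$. Comparison with (B.12) proves (4.1). ∎
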